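# Tight Approximation Ratios for Non-monotone DR-Submodular Maximization with Ridge, Laplacian and Convex Homogeneous Regularizers

Claude

*Autonomous unpublished manuscript*

## Abstract

Subtracting a modular cost from a non-negative submodular function rules out every constant approximation ratio. We study regularizers that grow faster than linearly. The problem is to maximize $F-R$ over $[0,1]^n$, where $F$ is a non-negative, possibly non-monotone DR-submodular function with a value and gradient oracle, and $R$ is known.

If $R(\mathbf 0)=0$ and $R$ is a convex function of the *squared* coordinates, we obtain ratio $1/2$, which is optimal even for $R=0$. This covers ridge and graph Laplacian penalties of any strength, although $F-R$ may then be negative and need not be submodular. For arbitrary positive semidefinite quadratic forms the optimal ratio is exactly $1/4$. For non-negative convex regularizers that are homogeneous of degree $p\in(1,2]$, it is exactly $\theta(1-\theta)$, where $\theta^{p-1}=1-\theta$. For the penalties $\sum_i c_ix_i^p$ with $c_i\ge0$ and $p>1$, ratio $1/2$ is attainable if and only if $p\ge2$. These algorithms are deterministic and incur an additive error that decreases exponentially with the running time.

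Finally, for unconstrained non-negative submodular set functions with independent modular costs of known non-increasing densities, $O(n)$ value queries give $0.45$ times the expected optimal profit.

## 1 Introduction

Submodular functions model benefits with diminishing returns, and applications usually weigh such a benefit against a cost or a regularizer. Lu, Yang and Gao (2021) studied the problem

$$\max\{g(S)-\ell(S):S\in\mathcal F\},\tag{1}$$

where $g$ is non-negative and submodular but not monotone, and $\ell$ is non-negative and modular. Their algorithms achieve $e^{-1}g(O)-\ell(O)$, up to small errors, where $O$ is an optimal set. This bound is vacuous once the cost of $O$ reaches a $1/e$ fraction of its benefit. Some weakness of this kind is unavoidable, because (1) has no constant approximation ratio.

We ask which regularizers allow a true ratio, and what the best ratio is. On $\{0,1\}^n$ the penalties $x_i$ and $x_i^2$ coincide, so the question belongs to the continuous problem

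$$\max\{f(x):=F(x)-R(x):x\in\mathcal P\subseteq[0,1]^n\}.\tag{2}$$

Here $F$ is non-negative and DR-submodular, for example the multilinear extension of $g$. The relaxation solved by Lu et al. is the case of linear $R$.

Our main result is that the ridge penalty $\sum_i c_ix_i^2$ and the Laplacian penalty $\sum_{i,j}w_{ij}(x_i-x_j)^2$, with any non-negative weights, cause no loss in the unconstrained approximation ratio.

### 1.1 Related works

For monotone $g$, guarantees with separate coefficients on $g$ and $\ell$ are due to Sviridenko et al. (2017), Feldman (2020) and Harshaw et al. (2019). After Lu et al. (2021), the non-monotone case was developed by Bodek and Feldman (2022) and Qi (2022). Theorem 1.1 of Bodek and Feldman excludes any guarantee better than $(1-e^{-\beta})g(O)-\beta\ell(O)$, so the two coefficients cannot be equal and positive. Mitra et al. (2021) treat sums of a DR-submodular and a concave function, again with a coefficient for each part. Chen and Kuhnle (2026) give multiplicative guarantees for submodular functions with negative values, with a ratio that depends on the curvature of the instance.

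Without a regularizer, the optimal unconstrained ratio is $1/2$ (Feige et al., 2011; Buchbinder et al., 2015; Bian et al., 2019; Niazadeh et al., 2020). Over general convex sets containing the origin it is $1/4$ (Du, 2022; Mualem and Feldman, 2023). Over down-monotone convex sets, Aggarwal and Lu (2026) obtained $4/9$ and an upper bound of about $0.4704$. Aggarwal and Du (2026) improved the ratio to $2\sqrt3-3$, and Chen et al. (2027) characterized the optimal threshold.

These results already give some constant ratio for a convex quadratic $R$. One guesses $R(o)$ at an optimum $o$, imposes it as a constraint, runs a $\gamma$-approximation, and multiplies the solution by $\gamma$. The resulting ratio is $\gamma^2$. With the algorithms above, this is less than $0.23$ for ridge penalties and is $1/16$ for Laplacian or general positive semidefinite penalties. Since $\gamma\le1/2$, this argument can never give more than $1/4$.

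### 1.2 Our contributions

In Theorems 1–3, $F:[0,1]^n\to\mathbb R_+$ is continuously differentiable and DR-submodular, and a query returns its value and gradient at any point of the cube. The set $\mathcal P$ is compact and convex, has a separation oracle, and contains the origin and an axis-parallel cube of side $r$. Let $\mathrm{OPT}$ be the optimum of (2), and let $R_{\max}$ be the maximum of $R$ on $[0,1]^n$.

We say that *ratio $\alpha$ is attained* if a deterministic algorithm, given $\epsilon\in(0,1/2)$, uses $O(n^3\log\frac{n}{r\epsilon})$ queries and polynomially many other operations to return $x\in\mathcal P$ with

$$f(x)\ge\alpha\,\mathrm{OPT}-\epsilon\,(\mathrm{OPT}+R_{\max}).\tag{3}$$

The dependence on $\epsilon$ is logarithmic. Given any $v\in(0,\mathrm{OPT}]$, running with accuracy $\epsilon v/(v+R_{\max})$ yields $f(x)\ge(\alpha-\epsilon)\mathrm{OPT}$.

We say that *ratio $\alpha$ cannot be exceeded* if, for every fixed $\epsilon>0$, randomized algorithms need $e^{\Omega(n)}$ queries to guarantee $\mathbb E f(x)\ge(\alpha+\epsilon)\mathrm{OPT}$, even when $\mathcal P=[0,1]^n$ and $R_{\max}=O(\mathrm{OPT})$.

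**Square-convex regularizers.** Call $R$ *square-convex* if $R(x)=\Psi(x_1^2,\dots,x_n^2)$ for a continuous convex $\Psi:[0,1]^n\to\mathbb R$ with $\Psi(\mathbf 0)=0$.

> **Theorem 1.** For $\mathcal P=[0,1]^n$ and square-convex $R$, ratio $1/2$ is attained and cannot be exceeded. In particular, it is attained for $R(x)=x^\top Qx$ whenever the off-diagonal entries of $Q$ are non-positive.

**Convex regularizers.** For $1<p\le2$, let $\theta_p\in(0,1/2]$ be the solution of $\theta^{p-1}=1-\theta$. For $p>2$, let $\theta_p=1/2$. Put $\alpha_p=\theta_p(1-\theta_p)$.

> **Theorem 2.** Fix $p>1$. For non-negative continuous convex $R$ satisfying $R(tx)\le t^pR(x)$ for $t\in[0,1]$, ratio $\alpha_p$ is attained over every $\mathcal P$ as above. It cannot be exceeded, even for $R$ homogeneous of degree $p$. For positive semidefinite quadratic forms, the optimal ratio is $1/4$.

**Separable regularizers.** Let $\kappa_p=p^p/(p-1)^{p-1}$ and $\beta_p=2(\sqrt{\kappa_p}-1)/\kappa_p$.

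> **Theorem 3.** Fix $1<p\le2$, and let $R(x)=\sum_ic_ix_i^p$ with $c_i\ge0$. Ratio $\beta_p$ is attained over $[0,1]^n$, and ratio $\min\{\beta_p,4/9\}$ is attained over every down-monotone $\mathcal P$ as above. Ratio $2\alpha_p$ cannot be exceeded.

Since $2\alpha_p<1/2$ for $p<2$, the exponent $2$ in Theorem 1 is a sharp threshold. Below the threshold our bounds do not coincide. For example, at $p=3/2$ they place the unconstrained ratio in $[0.4710,0.4722]$.

**Random modular regularizers.** If an element has a cost uniform on $[0,c]$ and is bought when the cost is at most $xc$, the expected expense is $cx^2/2$. Random costs therefore behave like a quadratic regularizer, which leads back to problem (1).

> **Theorem 4.** Let $g:2^\Omega\to\mathbb R_+$ be submodular, with $|\Omega|=n$. Let the costs $\ell_e$ be independent, with known non-increasing densities on $(0,\infty)$. An algorithm that sees the realized costs and makes $O(n)$ value queries returns $S\subseteq\Omega$ with
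> $$\mathbb E[g(S)-\ell(S)]\ge0.45\;\mathbb E\max_{O\subseteq\Omega}\,[g(O)-\ell(O)].$$

Taking negligible costs shows that the constant in Theorem 4 cannot exceed $1/2$ with polynomially many queries (Feige et al., 2011).

The starting point for Theorems 1–3 is the ordered double greedy comparison of Aggarwal and Lu (2026). It produces inequalities that are linear in the unknown optimum $o$, as in the framework of Pedramfar and Aggarwal (2024). The new step in Theorem 1 is to linearize in the pair $(o,o^2)$. The algorithm searches over first and second moments $(u,z)$ and outputs $\sqrt{z/2}$. This choice keeps half of the benefit and pays only half of the regularizer.

### 1.3 Organization

Section 2 contains definitions and two general lemmas. Sections 3, 4 and 5 give the algorithms of Theorems 1, 2 and 3, and Section 6 proves their hardness statements. Section 7 proves Theorem 4, and Section 8 concludes.

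## 2 Preliminaries

### 2.1 Set Functions

We write $g(e|S)=g(S\cup\{e\})-g(S)$. The function $g$ is *submodular* if $g(e|S)\ge g(e|T)$ whenever $S\subseteq T$ and $e\notin T$. Its *multilinear extension* $G(x)$ is the expected value of $g$ on a set containing each $e$ independently with probability $x_e$.

**Lemma 2.1** (Buchbinder et al., 2014, Lemma 2.2). *If $h$ is a non-negative submodular function and a random set $S$ contains each element with probability at most $\pi$, then $\mathbb E\,h(S)\ge(1-\pi)h(\varnothing)$.*

### 2.2 DR-Submodular Functions

Inequalities, powers and quotients of vectors are coordinate-wise, and $t^+=\max\{t,0\}$. A continuously differentiable $F$ is *DR-submodular* if $x\le y$ implies $\nabla F(x)\ge\nabla F(y)$. Such a function is concave in each coordinate. A set $\mathcal P$ is *down-monotone* if $\mathbf 0\le x\le y\in\mathcal P$ implies $x\in\mathcal P$.

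We count exact real operations. The algorithm can compute values and subgradients of $\Psi$ in Theorem 1, and of $R$ in Theorem 2. All our regularizers vanish at the origin, so $\mathrm{OPT}\ge0$ and $R_{\max}\ge0$.

### 2.3 A Technical Lemma

The next lemma follows the proof of Lemma 4.1 of Aggarwal and Lu (2026), including their idea of sorting the coordinates before summing by parts. They use one particular output point. We need a range of outputs, and we keep the nonlinear term $(o_i-x_i)^+$.

Let $A,B,\alpha>0$ satisfy $A+B+\alpha=1$. Let $u\in[0,1]^n$ and $x\in[0,1)^n$ satisfy

$$\frac{\alpha u_i}{A+\alpha}\le x_i\le B+\alpha u_i\qquad\text{for all }i.\tag{4}$$

Condition (4) says exactly that

$$\rho_i:=\frac{(A+\alpha)x_i-\alpha u_i}{1-x_i}\in[0,B].$$

Relabel the coordinates so that $\rho_1\le\dots\le\rho_n$. For $v\in[0,1]^n$, put $v^{(i)}=(x_1,\dots,x_i,v_{i+1},\dots,v_n)$. The *sweep* of $(x,u)$ uses $2n$ queries to compute

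$$a_i=\partial_iF(\mathbf 0^{(i)}),\qquad b_i=\partial_iF(\mathbf 1^{(i)}).$$

**Lemma 2.2.** *We have $a\ge b$, and for every $o\in[0,1]^n$,*

$$F(x)\ge\alpha F(o)-\alpha\langle b,o-u\rangle-\sum_i(a_i-b_i)\big[\alpha(o_i-x_i)^+-Ax_i\big].$$

*Proof.* Since $\mathbf 0^{(i)}\le o^{(i)}\le\mathbf 1^{(i)}$, we have $b_i\le\partial_iF(o^{(i)})\le a_i$. Concavity in coordinate $i$ gives, for every $v$,

$$F(v^{(i)})-F(v^{(i-1)})\ge(x_i-v_i)\,\partial_iF(v^{(i)}).$$

Summing this for $v=\mathbf 0$, where $F(\mathbf 0)\ge0$, and for $v=o$ gives

$$F(x)\ge\sum_ix_ia_i,\tag{5}$$

$$F(x)\ge F(o)-\sum_i\big[(o_i-x_i)b_i+(o_i-x_i)^+(a_i-b_i)\big].\tag{6}$$

For $v=\mathbf 1$, multiply by $\rho_i$ and sum by parts, with $\rho_0=0$. Since $F\ge0$ and the $\rho_i$ are sorted,

$$BF(x)\ge\rho_nF(x)-\sum_i(\rho_i-\rho_{i-1})F(\mathbf 1^{(i-1)})\ge-\sum_i\rho_i(1-x_i)b_i.\tag{7}$$

Add $A$ times (5), $\alpha$ times (6), and (7). Substituting $\rho_i(1-x_i)=(A+\alpha)x_i-\alpha u_i$ gives the claim. ∎

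### 2.4 Cutting Planes

Let $\phi$ be either the map $\phi(o)=o$ or the map $\phi(o)=(o,o^p)$ for a fixed $p>1$. The convex hull $K$ of $\phi([0,1]^n)$ is, respectively, the cube or

$$\{(u,z):u\in[0,1]^n,\ u^p\le z\le u\}.$$

For $m\in K$, we write $u$ for its first $n$ coordinates.

**Lemma 2.3.** *Let $\alpha\in(0,1]$. Suppose that for every $m\in\operatorname{int}K$ with $u\in\mathcal P$ we can compute, with $O(n)$ queries, a point $x(m)\in\mathcal P$ and a vector $h(m)$ such that*

$$f(x(m))\ge\alpha f(o)-\langle h(m),\phi(o)-m\rangle\qquad\text{for all }o\in[0,1]^n.\tag{8}$$

*Then ratio $\alpha$ is attained.*

*Proof.* Let $K'=\{m\in K:u\in\mathcal P\}$, which has dimension $d\le2n$. By concavity, $t-t^p$ is at least a constant times $\min\{t,1-t\}$ on $[0,1]$. Hence $\operatorname{vol}K'\ge(cr^2)^n$ for some $c>0$ depending only on $p$.

Run the central-cut ellipsoid method (Grötschel et al., 1988), starting from the ball circumscribed about $[0,1]^d$. At a center $m$, proceed as follows.

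- If $m\notin\operatorname{int}K$ or $u\notin\mathcal P$, make a cut that keeps all of $K'$.
- Otherwise record $x(m)$ and keep the half-space $\{m':\langle h(m),m'-m\rangle\ge0\}$. If $h(m)=0$, stop, since (8) already gives (3).

Return the best recorded point.

Each step multiplies the volume by at most $e^{-1/(2d+2)}$. After $O(n^2\log\frac n{r\epsilon})$ steps the volume is less than $\epsilon^d\operatorname{vol}K'$. Let $o^*$ be optimal. Then some point $m'$ of the set $(1-\epsilon)\phi(o^*)+\epsilon K'\subseteq K'$ has been cut off. Only a cut of the second kind can do this, so $\langle h(m),m'-m\rangle<0$ at some recorded center $m$.

We can write $m'=\mathbb E\,\phi(o)$ for a random $o\in[0,1]^n$ that equals $o^*$ with probability at least $1-\epsilon$. Averaging (8) over $o$ and using $f\ge-R_{\max}$ gives

$$f(x(m))\ge\alpha\big[(1-\epsilon)\mathrm{OPT}-\epsilon R_{\max}\big].$$

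This implies (3). ∎

## 3 Square-Convex Regularizer

In this section $\mathcal P=[0,1]^n$, $R(x)=\Psi(x^2)$ and $\phi(o)=(o,o^2)$.

For a quadratic form $x^\top Qx$ we have

$$\Psi(z)=\sum_iQ_{ii}z_i+\sum_{i\ne j}Q_{ij}\sqrt{z_iz_j}.$$

The geometric mean is concave, so $\Psi$ is convex when $Q_{ij}\le0$ for $i\ne j$. This includes ridge and Laplacian penalties. The penalties $\sum_ic_ix_i^p$ with $c_i\ge0$ and $p\ge2$ are also square-convex, and the class is closed under sums and maxima.

**Algorithm 1 (Square-Root Sweep).** *Input:* $(u,z)\in\operatorname{int}K$.

1. Set $x=\sqrt{z/2}$.
2. Sort the coordinates by increasing $(3x_i-2u_i)/(1-x_i)$, and compute the sweep $a,b$.
3. Compute a subgradient $s$ of $\Psi$ at $z$.
4. Return $x$ and $h=\left(\dfrac b2,\ \dfrac{a-b}{8x}-\dfrac s2\right)$.

### 3.1 Performance Guarantee

**Lemma 3.1.** *The output of Algorithm 1 satisfies (8) with $\alpha=1/2$.*

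*Proof.* Take $A=B=1/4$. From $u_i^2\le z_i\le u_i$ we get

$$\frac{2u_i}3\le\frac{u_i}{\sqrt2}\le x_i\le\sqrt{\frac{u_i}2}\le\frac14+\frac{u_i}2.$$

So (4) holds, and Step 2 uses the order required by Lemma 2.2.

The inequality $(o_i-2x_i)^2\ge0$ implies $(o_i-x_i)^+\le o_i^2/(4x_i)$. Since $z_i=2x_i^2$,

$$\frac12(o_i-x_i)^+-\frac{x_i}4\le\frac{o_i^2-z_i}{8x_i}.$$

As $a\ge b$, Lemma 2.2 yields

$$F(x)\ge\frac12F(o)-\Big\langle\frac b2,\,o-u\Big\rangle-\Big\langle\frac{a-b}{8x},\,o^2-z\Big\rangle.$$

Convexity of $\Psi$ and $\Psi(\mathbf 0)=0$ give

$$R(x)=\Psi(z/2)\le\frac12\Psi(z)\le\frac12R(o)-\Big\langle\frac s2,\,o^2-z\Big\rangle.$$

Subtracting the second inequality from the first proves (8). ∎

Lemmas 2.3 and 3.1 prove the algorithmic part of Theorem 1.

### 3.2 Multilinear Extension

With only a set function oracle, sampling can replace exact gradients at the price of a polynomial dependence on $1/\epsilon$.

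**Corollary 3.2.** *Let $F$ be the multilinear extension of a non-negative submodular $g$ whose marginal gains lie in $[-M,M]$, and let $R$ be square-convex. With $\mathrm{poly}(n,1/\epsilon)$ value queries to $g$ we can find, with probability at least $1-\epsilon$, a point with*

$$f(x)\ge\tfrac12\mathrm{OPT}-O(\epsilon)(\mathrm{OPT}+R_{\max}+M).$$

*Proof.* In the proof of Lemma 2.3, replace the comparison set by $(1-2\epsilon)\phi(o^*)+\epsilon\phi(\mathbf 1)+\epsilon K$. All its points have $z\ge\epsilon\mathbf 1$. So at a center with some $z_i<\epsilon$, we can cut along that coordinate without losing any of them.

At every recorded center we then have $x_i\ge\sqrt{\epsilon/2}$. Errors of at most $\epsilon^{3/2}M/n$ in the $a_i$ and $b_i$ change the right side of (8) by at most $\epsilon M$. By Hoeffding's inequality and a union bound, polynomially many samples achieve this accuracy throughout. They also suffice to estimate all recorded values within $\epsilon M$, because $|g(S)-g(\varnothing)|\le nM$. ∎

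## 4 Convex Regularizer

Let $R$ be as in Theorem 2, and write $\theta=\theta_p$. Then $\theta^p\le\alpha_p$, with equality for $p\le2$. We use $\phi(o)=o$ and the weights

$$A=1-\theta,\qquad B=\theta^2,\qquad\alpha=\alpha_p.$$

Given $u$, the algorithm sets $x=\theta u$ and computes the sweep. It returns $x$ and $h=\alpha(a-s)$, where $s$ is a subgradient of $R$ at $u$. If $u\in\mathcal P$, then $x\in\mathcal P$, because $\mathcal P$ is convex and contains the origin.

**Lemma 4.1.** *These $x$ and $h$ satisfy (8).*

*Proof.* Condition (4) reads $\theta u_i/(1+\theta)\le\theta u_i\le\theta u_i+\theta^2(1-u_i)$, which holds. Since $Ax_i=\alpha u_i$,

$$\alpha(o_i-x_i)^+-Ax_i\le\alpha(o_i-u_i).$$

Lemma 2.2 therefore gives $F(x)\ge\alpha F(o)-\alpha\langle a,o-u\rangle$. Moreover,

$$R(x)\le\theta^pR(u)\le\alpha R(u)\le\alpha R(o)-\alpha\langle s,o-u\rangle.$$

Subtracting proves (8). ∎

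Together with Lemma 2.3, this proves the algorithmic part of Theorem 2.

## 5 Separable Regularizer

Let $R(x)=\sum_ic_ix_i^p$ with $1<p\le2$. Write $\kappa=\kappa_p\in(1,4]$, and use $\phi(o)=(o,o^p)$. For a parameter $q\in[\kappa^{-1/2},1)$, take

$$A=q^2,\qquad B=(1-q)^2,\qquad\alpha=2q(1-q).$$

Given $(u,z)\in\operatorname{int}K$, the algorithm sets

$$x_i=\min\Big\{(\alpha z_i)^{1/p},\ \frac{\alpha u_i}{A+\alpha u_i}\Big\}.$$

**Lemma 5.1.** *The point $x$ satisfies (4), and its sweep yields a vector $h$ satisfying (8).*

*Proof.* For $t\in[0,1]$ we have

$$(t-x_i)^+\le\frac{t^p}{\kappa x_i^{p-1}}\qquad\text{and}\qquad(t-x_i)^+\le(1-x_i)t.$$

The first bound holds because the maximum of $y^{p-1}(t-y)$ over $y\in[0,t]$ is $t^p/\kappa$. Since $A\ge1/\kappa$, it follows that $\alpha(t-x_i)^+-Ax_i\le\lambda_i(t)$, where

$$\lambda_i(t)=\begin{cases}\dfrac{\alpha(t^p-z_i)}{\kappa x_i^{p-1}}&\text{if }x_i^p=\alpha z_i,\\[2mm]\alpha(1-x_i)(t-u_i)&\text{otherwise.}\end{cases}$$

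In the second case we used $Ax_i=\alpha u_i(1-x_i)$.

In both cases $\lambda_i(u_i)\le0$, which gives the lower bound in (4). The upper bound follows from $x_i\le\alpha u_i/(A+\alpha u_i)$ and

$$(A+\alpha u_i)(B+\alpha u_i)-\alpha u_i=\alpha^2(u_i-\tfrac12)^2\ge0.$$

Finally, $R(x)\le\alpha\sum_ic_iz_i$. Lemma 2.2 now gives

$$f(x)\ge\alpha f(o)-\sum_i\Big[\alpha b_i(o_i-u_i)+(a_i-b_i)\lambda_i(o_i)-\alpha c_i(o_i^p-z_i)\Big].$$

The sum is a known linear function of $(o-u,\,o^p-z)$, and its coefficients form $h$. ∎

For $\mathcal P=[0,1]^n$, take $q=\kappa^{-1/2}$, so that $\alpha=\beta_p$. For down-monotone $\mathcal P$, take $q=\max\{\kappa^{-1/2},2/3\}$, so that $\alpha=\min\{\beta_p,4/9\}$. In that case $A\ge\alpha$, so $x\le u$ and $x$ is feasible. Lemma 2.3 proves the algorithmic part of Theorem 3.

## 6 Inapproximability

### 6.1 Symmetry Gap

We use the method of Vondrák (2013), which Bodek and Feldman (2022) adapted to linear regularizers. Let $g:2^X\to\mathbb R_+$ be submodular and invariant under a group $\mathcal G$ of permutations of $X$. Let $G$ be its multilinear extension. Write $\bar y$ for the average of $\sigma(y)$ over $\sigma\in\mathcal G$.

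**Lemma 6.1** (Vondrák, 2013, Lemma 3.2). *For every $\eta>0$ there are $\delta>0$ and a function $\hat G:[0,1]^X\to\mathbb R_+$ with the following properties:*

- *$|\hat G-G|\le\eta$ everywhere.*
- *$\hat G(y)=\hat G(\bar y)$ whenever $\|y-\bar y\|^2\le\delta$.*
- *The first partial derivatives of $\hat G$ are absolutely continuous, and its second partial derivatives are non-positive almost everywhere. In particular, $\hat G$ is DR-submodular.*

**Lemma 6.2.** *Let $R_0:[0,1]^X\to\mathbb R_+$ be continuous, convex and $\mathcal G$-invariant. Suppose that $V:=g(S)-R_0(\mathbf 1_S)>0$ for some $S$, and that $G(\bar y)-R_0(\bar y)\le\gamma V$ for all $y$, where $\gamma\ge0$. Then ratio $\gamma$ cannot be exceeded for the regularizers*

$$R(x^1,\dots,x^N)=\frac1N\sum_{j=1}^NR_0(x^j),\qquad x^j\in[0,1]^X.$$

*Proof.* Choose $\sigma_1,\dots,\sigma_N\in\mathcal G$ independently and uniformly. Put

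$$y(x)=\frac1N\sum_j\sigma_j(x^j),\qquad F_\sigma(x)=\hat G(y(x)),\qquad F_0(x)=\hat G\big(\overline{y(x)}\big).$$

Both functions are non-negative and DR-submodular, since they compose $\hat G$ with linear maps that have non-negative coefficients. The vector $\overline{y(x)}$ does not depend on the $\sigma_j$, and it equals $\mathbb E\,y(x)$. The point with $x^j=\sigma_j^{-1}(\mathbf 1_S)$ shows that the instance $F_\sigma-R$ has $\mathrm{OPT}\ge V-\eta$. Also, $R_{\max}$ does not depend on $N$.

For a fixed $x$, Hoeffding's inequality gives $\|y(x)-\overline{y(x)}\|^2<\delta$ except with probability at most $2|X|e^{-2N\delta/|X|}$. When this holds, $F_\sigma$ and $F_0$ agree near $x$, so they have the same value and gradient at $x$.

Fix the random bits of an algorithm that makes $T$ queries, and run it on $F_0$. Except with probability $(T+1)e^{-\Omega(N)}$, the event above holds at all its queries and at its output $x$. Its run on $F_\sigma$ is then identical. By convexity and invariance, $R(x)\ge R_0(\overline{y(x)})$, so in that case

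$$F_\sigma(x)-R(x)\le\gamma V+\eta.$$

In the remaining case the output has value at most $\mathrm{OPT}$. For small enough $\eta$, ratio $\gamma+\epsilon$ therefore requires $T=e^{\Omega(N)}$. The dimension is $n=N|X|$. ∎

### 6.2 Hard Instances

Write $\theta=\theta_p$, and define

$$c=\frac{1-2\theta}{p(1-\theta)}\in[0,1),\qquad\psi(t)=t(1-t)-ct^p.$$

For $p\le2$ we have $\theta^{p-1}=1-\theta$, and for $p\ge2$ we have $c=0$. In both cases $\psi'(\theta)=0$ and $\psi(\theta)=\alpha_p(1-c)$. Since $\psi$ is concave,

$$\psi(t)\le\alpha_p(1-c)\qquad\text{for all }t\ge0.\tag{9}$$

**Hardness in Theorems 1 and 3.** Let $g$ be the cut function of one undirected edge, and let $\mathcal G$ exchange its endpoints. Take $R_0(y)=c(y_1^p+y_2^p)$. One endpoint has value $V=1-c$, while a symmetric point $(t,t)$ has value $2\psi(t)\le2\alpha_pV$. By Lemma 6.2, ratio $2\alpha_p$ cannot be exceeded for separable regularizers. For $p=2$ this is the bound $1/2$ of Feige et al. (2011), with $R=0$. ∎

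**Hardness in Theorem 2.** We use the directed cut function of $k\ge2$ disjoint arcs $(v_i,w_i)$, as in the matroid base construction of Vondrák (2013); see also Mualem and Feldman (2023). Thus

$$g(S)=|\{i:v_i\in S,\ w_i\notin S\}|,$$

and $\mathcal G$ permutes the arcs. Put $s=\sum_iy_{v_i}$, $t=\frac1k\sum_iy_{w_i}$ and $\lambda=1-1/k$. Define

$$R_0(y)=cs^p+k^{2p-1}|t-\lambda s|^p.$$

This function is convex, invariant and homogeneous of degree $p$. For $p=2$ it is a positive semidefinite quadratic form. The regularizer of Lemma 6.2 inherits convexity, homogeneity and, for $p=2$, the quadratic form.

The set $S=\{v_1,w_2,\dots,w_k\}$ has $s=1$ and $t=\lambda$, so $V=1-c$. At a symmetric point, $G=s(1-t)$ and $s\le k$. With $\Delta=|t-\lambda s|$, we get

$$G-R_0\le\big[s(1-\lambda s)-cs^p\big]+\big[k\Delta-k^{2p-1}\Delta^p\big].$$

The first bracket is at most $\psi(\lambda s)/\lambda$, which is at most $\alpha_pV/\lambda$ by (9). The second bracket is at most $1/k$ if $\Delta\le k^{-2}$, and is negative otherwise. So Lemma 6.2 applies with

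$$\gamma=\frac{\alpha_p}\lambda+\frac1{kV},$$

which tends to $\alpha_p$ as $k\to\infty$. ∎

## 7 Random Modular Regularizer

We now prove Theorem 4. By Khinchine's representation, a random variable with a non-increasing density $\varphi$ on $(0,\infty)$ is uniform on $[0,c]$ for a random $c$. Given its value $\ell$, we can sample $c$ using $\Pr[c>t\mid\ell]=\varphi(t)/\varphi(\ell)$ for $t\ge\ell$. We do this for each element and condition on the results. From now on, the $\ell_e$ are independent and uniform on known intervals $[0,c_e]$.

### 7.1 Two-Pass Double Greedy

The first pass discards expensive elements and buys very cheap ones. The second pass is a double greedy algorithm (Buchbinder et al., 2015) that decides by a cost threshold.

For parameters $a',a,b$, and for $x\in[0.1,1]$ and $o\in[0,1]$, put $\tilde o=\max\{o,0.1\}$ and

$$\begin{aligned}\Pi(x,o)={}&0.037a'+0.37(x-0.1)a-0.13(1-x)b\\&+\tfrac12(x-\tilde o)b-\tfrac12(o-x)^+(a-b)-\tfrac12x^2+0.225o^2.\end{aligned}$$

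**Algorithm 2 (Two-Pass Double Greedy).**

1. Set $X=\varnothing$ and $Y=\Omega$.
2. For each $e\in\Omega$ in a fixed order:
   - Let $a'_e=g(e|X)$ and $d_e=\min\{c_e,(a'_e)^+/0.9\}$.
   - If $\ell_e>d_e$, delete $e$ from $Y$. If $\ell_e\le0.1d_e$, add $e$ to $X$.
3. For each $e\in Y\setminus X$ in the same order:
   - Let $a_e=g(e|X)$ and $b_e=g(e|Y\setminus\{e\})$.
   - With $(a',a,b)=(a'_e,a_e,b_e)/d_e$, choose $x_e\in[0.1,1]$ maximizing $\min_o\Pi(x_e,o)$.
   - If $\ell_e\le x_ed_e$, add $e$ to $X$. Otherwise delete $e$ from $Y$.
4. Return $S=X=Y$.

Submodularity and the definition of $d_e$ give $a'\ge a\ge b$ and $a'\ge0.9$. Since $a\ge b$,

$$(x-\tilde o)b-(o-x)^+(a-b)=\min_{\mu\in\{a,b\}}(x-\tilde o)\mu.$$

Hence $\min_o\Pi(x,o)$ is the minimum of two explicit concave quadratics in $x$, and $x_e$ can be computed in constant time.

### 7.2 A Technical Lemma

**Lemma 7.1.** *If $a'\ge a\ge b$ and $a'\ge0.9$, then $\max_x\min_o\Pi(x,o)\ge0$.*

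*Proof.* The function $\Pi$ is continuous and is concave in $x$. By the minimax theorem, it suffices to find, for each distribution of $o$, some $x$ with $\mathbb E\,\Pi(x,o)\ge0$.

Let $T(x)=\frac12\mathbb E(o-x)^+$. For every $\xi\in[0,0.1]$ we have $0.1a'\ge0.9\xi+(0.1-\xi)a$. Therefore

$$\begin{aligned}\mathbb E\,\Pi\ge{}&(a-b)\big[0.37(x-\xi)-T(x)\big]+b\big[x-0.13-0.37\xi-\tfrac12\mathbb E\tilde o\big]\\&+0.333\xi-\tfrac12x^2+0.225\,\mathbb Eo^2.\end{aligned}\tag{10}$$

*Case $b\le0$.* If $T(0.1)\le0.037$, take $x=0.1$ and $\xi=0.1-T(0.1)/0.37$. Otherwise take $\xi=0$ and the $x\in(0.1,1)$ with $T(x)=0.37x$. In both cases the first bracket of (10) is zero.

The second bracket is negative. This is clear for $x=0.1$. In the other case, the inequality $(o-x)^+\le(1-x)(\tilde o-0.1)/0.9$ gives

$$\tfrac12\mathbb E\tilde o\ge0.05+\frac{0.333x}{1-x}.$$

The bracket is then at most $-(x^2-0.847x+0.18)/(1-x)$, which is negative because $0.847^2<0.72$.

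Finally, $o^2\ge4x(o-x)^+$ gives $0.225\,\mathbb Eo^2\ge0.666x(x-\xi)$. The last line of (10) is thus at least $0.166x^2+\xi(0.333-0.666x)$. This is non-negative, because $\xi=0$ or $x=0.1$.

*Case $b>0$.* Take $\xi=0.1$ and $s=\min\{b/0.9,1\}$. Let $x_*\in[0.1,1)$ solve $T(x_*)=0.37(x_*-0.1)$, and take $x=\max\{x_*,s\}$. The first bracket of (10) is non-negative, so we drop its term. If $b>0.9$, then $x=1$ and the second bracket is positive. Hence we may always replace its factor $b$ by $0.9s$.

For every $o\in[0,1]$,

$$\tfrac12o^2-s\tilde o\ge2(x-s)(o-x)^+-\max\{s^2/2,\ s/10\}.$$

For $o<0.1$ this is immediate. For $o\ge0.1$ it follows from $(o-s)^2\ge4(x-s)(o-x)^+$. Since $x=s$ or $x=x_*$, taking expectations gives

$$\begin{aligned}\mathbb E\,\Pi\ge{}&0.0333+0.9s(x-0.167)-\tfrac12x^2\\&+0.666(x-s)(x-0.1)-0.45\max\{s^2/2,\ s/10\}.\end{aligned}$$

For fixed $x$, the right side is concave in $s\in[0,x]$, so it suffices to check the endpoints. At $s=0$ it equals $0.166x^2-0.0666x+0.0333$. At $s=x$ it is the smaller of

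$$0.175x^2-0.1503x+0.0333\qquad\text{and}\qquad0.4x^2-0.1953x+0.0333.$$

All three quadratics have negative discriminant, so they are positive. ∎

### 7.3 Performance Guarantee

*Proof of Theorem 4.* The optimal set $O$ is almost surely unique. Fix the costs $\ell_{-e}$ of all elements other than $e$. Neither the best set containing $e$ nor the best set avoiding $e$ depends on $\ell_e$. So there is a threshold $\tau_e$, depending only on $\ell_{-e}$, such that $O$ is the first of these sets when $\ell_e<\tau_e$ and the second when $\ell_e>\tau_e$.

*The first pass.* Let $X_1$ and $Y_1$ be the sets after Step 2. The number $d_e\le c_e$ does not depend on $\ell_e$. Hence

$$\Pr[e\in X_1\mid\ell_{-e},\ \ell_e>\tau_e]\le0.1.$$

Conditioned on the set $O$, each element outside $O$ therefore lies in $X_1$ with probability at most $0.1$. Lemma 2.1 gives $\mathbb E\,g(O\cup X_1)\ge0.9\,\mathbb E\,g(O)$.

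An element $e$ deleted in Step 2 has $g(e|X_1)\le a'_e\le0.9\ell_e$. Thus the set $H_1=(O\cup X_1)\cap Y_1$ satisfies

$$\tfrac12\,\mathbb E\,g(H_1)\ge0.45\,\mathbb E\big[g(O)-\ell(O\setminus Y_1)\big].\tag{11}$$

*The second pass.* The three sets $X$, $Y$ and $(O\cup X)\cap Y$ all end at $S$. Telescoping their values, and using non-negativity and submodularity, gives

$$g(S)\ge\sum_{e\in X_1}a'_e+\sum_{e\in S\setminus X_1}a_e,\qquad g(S)\ge-\sum_{e\in Y_1\setminus S}b_e,$$

$$g(S)\ge g(H_1)+\sum_{e\in S\setminus(X_1\cup O)}b_e-\sum_{e\in(O\cap Y_1)\setminus S}a_e.$$

Combine these with weights $0.37$, $0.13$ and $0.5$, and apply (11). We obtain

$$\mathbb E[g(S)-\ell(S)]-0.45\,\mathbb E[g(O)-\ell(O)]\ge\sum_e\mathbb E\big[\mathbf 1_{e\in Y_1}Z_e\big],$$

where, for $e\in Y_1$,

$$Z_e=0.45\ell_e\mathbf 1_{e\in O}-\ell_e\mathbf 1_{e\in S}+\begin{cases}0.37a'_e&\text{if }e\in X_1,\\0.37a_e+\frac12b_e\mathbf 1_{e\notin O}&\text{if }e\in S\setminus X_1,\\-0.13b_e-\frac12a_e\mathbf 1_{e\in O}&\text{if }e\notin S.\end{cases}$$

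*One element.* Fix $\ell_{-e}$. If $d_e=0$, then almost surely $e\notin Y_1$. Otherwise condition on $e\in Y_1$, so that $\ell_e/d_e$ is uniform on $[0,1]$.

For all values $\ell_e/d_e\in(0.1,1]$, the algorithm runs identically until Step 3 reaches $e$. So $a_e$, $b_e$ and $x_e$ are constant on this range. Integrating over $\ell_e$ gives

$$\mathbb E[Z_e\mid\ell_{-e},\ e\in Y_1]=d_e\,\Pi(x_e,o),\qquad o=\min\{1,\tau_e^+/d_e\}.$$

This is non-negative by Lemma 7.1 and the choice of $x_e$. The algorithm makes a constant number of queries per element, which completes the proof. ∎

## 8 Conclusion

Negative objective values need not reduce the approximation ratio of non-monotone DR-submodular maximization. Over the cube, square-convex regularizers preserve the optimal ratio $1/2$. General positive semidefinite quadratic forms lower it to exactly $1/4$, and non-negative convex regularizers that are homogeneous of degree $p>1$ have optimal ratio $\alpha_p$.

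Three ratios remain undetermined:

- the ratio for separable penalties with $1<p<2$, which lies in $[\beta_p,2\alpha_p]$;
- the ratio for ridge penalties under down-monotone constraints, which is at least $4/9$;
- the ratio for random modular costs with non-increasing densities, which lies in $[0.45,0.5]$.
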